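\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\dep}{\operatorname{depth}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inlsec}[1]{\smallskip\noindent\textbf{#1.}}
\newcommand{\intuition}{\noindent\emph{Intuition.} }

\begin{document}
\title{Tight Neural Barrier Certificates of Polynomial Size for
DNN-Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Tight Neural Barrier Certificates of Polynomial Size}
\institute{}
\maketitle

\begin{abstract}
Neural barrier certificates (NBCs) bound the safety probability of systems
controlled by deep neural networks (DNNs). Zhi et al.\ showed that valid NBCs
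give sound lower and upper bounds, and later converse theorems show that tight
certificates exist in various function classes. These results leave open
whether tight certificates must be exponentially large in the state dimension.
We prove that, for Lipschitz closed loops given or approximated by ReLU
networks, polynomial size suffices. Our NBCs satisfy the barrier conditions
exactly at every state, and they are built from sampled noise in randomized
polynomial time, without training or a grid. Up to a margin around the boundary
of the unsafe set, which costs only a logarithmic factor, they enclose the
failure probability $p$ within $\eps(p+\rho)$, at a size proportional to
$1/(\eps^2\rho)$ up to logarithms. Lower bounds on infinite-time safety also use
a coarse initial certificate, such as a safe invariant set, and the size is
polynomial in the time needed to reach that set or fail. We prove
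unconditionally that the dependence on the accuracy and the depth of our NBCs
are optimal up to logarithms, and that without a coarse certificate exponential
size can be necessary.
\end{abstract}

\section{Introduction}

Controllers obtained by deep reinforcement learning act on noisy observations.
Once the noise is large enough, the closed loop is no longer safe with
certainty, and verification has to bound the probability of failure.

Barrier certificates reduce this task to one-step inequalities for a function of
the state~\cite{PJP}, and neural networks are a common template for that
function~\cite{MCL,ZLHC}. Zhi, Wang, Liu, Ong and Zhang~\cite{Zhi} organized
qualitative and quantitative verification of DNN-controlled systems around such
neural barrier certificates (NBCs). Their central result is soundness: a valid
NBC yields a lower or an upper bound on the safety probability (their
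Theorems~2, 3 and~12). Tightness is encouraged by a simulation-based loss term
but is not guaranteed, and validation uses a grid whose size is exponential in
the dimension.

Converse theorems address the existence of tight certificates. For safety they
provide general functions~\cite{Xue24}. For reach-avoid properties they provide
lower semicontinuous functions~\cite{XO26} and, under an absolute continuity
assumption, polynomials~\cite{Xue26}. Generic approximation of such functions
takes exponentially many parameters. For infinite-time safety, approximation
need not even preserve validity: a barrier inequality with uniform slack on all
safe states forces failure with probability one, so there is no room to absorb
an error.

In this paper we strengthen the soundness theorem of~\cite{Zhi} to a
completeness theorem with polynomial size bounds. For an $L$-Lipschitz ReLU
closed loop of size $m$ in dimension $n$ and a time scale $T$, we construct
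valid NBCs of size
\[
\widetilde O\bigl(n\,m\,T^4\log L\,/\,(\eps^2\rho)\bigr)
\]
for relative error $\eps$ and additive error $\eps\rho$, where $\widetilde O$
hides logarithmic factors. The noise distribution is arbitrary, and no density
or compositional structure is assumed. To our knowledge, this is the first
converse theorem for stochastic barrier certificates with a size bound
polynomial in the dimension.

\inlsec{Contributions}
\begin{enumerate}
\item We prove that tight NBCs of polynomial size exist for lower and upper
bounds on safety, over infinite and finite horizons
(Theorems~\ref{thm:inf} and~\ref{thm:fin}). The infinite-time lower bound
starts from a coarse certificate, which we call a seed.
\item We give a randomized polynomial-time procedure whose output is, with high
probability, valid on the whole state space (Theorem~\ref{thm:syn}).
\item We show that the factor $1/(\eps^2\rho)$ is optimal for the product of
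size and depth, and that depth linear in $T$ is optimal at polynomial size, both
up to logarithms. We also show that the seed cannot be omitted
(Theorems~\ref{thm:acc}--\ref{thm:seed}).
\end{enumerate}
The Appendix contains the proofs.

\section{Preliminaries}

We use the maximum norm on $\Rset^n$, write $\log$ for the base-2 logarithm, and
put $\clip(x)=\min\{1,\max\{0,x\}\}$. Constants in $O(\cdot)$ are absolute.

\subsection{DNN-Controlled Systems}

We follow the model of~\cite{Zhi}. A system $M_\mu$ has a compact state space
$S$, rescaled so that $S\subseteq[0,1]^n$, an initial set $S_0$, Lipschitz
dynamics $f$, a Lipschitz policy $\pi$, and a noise distribution $\mu$ with
support $W$. Its trajectories obey
\[
s_{t+1}=g_{\delta_t}(s_t),\qquad g_\delta(s):=f(s,\pi(s+\delta))\in S,
\]
with independent $\delta_t\sim\mu$. We write $\Prob_s$ and $\E_s$ for the
process started at $s$, and $\PP B(s):=\E_{\delta\sim\mu}[B(g_\delta(s))]$.

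\inlsec{Networks}
A \emph{network} is a directed acyclic graph in which every non-input node
computes an affine function of its predecessors, or the ReLU of such a function.
Its \emph{size} is the number of nodes and edges. Its \emph{depth} is the
largest number of non-input nodes on a path. The maximum and minimum of two
numbers, and hence $\clip$, are networks of constant size.

\inlsec{Failure Probabilities}
The unsafe set is $S_u=\{s\in S\mid h(s)\le0\}$ for a network $h$. This covers
finite unions of closed polyhedra. Let $\tau$ be the first time at which
$s_t\in S_u$, and put
\[
p_T(s)=\Prob_s[\tau\le T],\quad p_\infty(s)=\Prob_s[\tau<\infty],\quad
p_T^{a}(s)=\Prob_s\Bigl[\min_{t\le T}h(s_t)\le a\Bigr].
\]
The safety probabilities are $1-p_T$ and $1-p_\infty$. For $\theta>0$, the
quantities $p_T^{-\theta}\le p_T\le p_T^{\theta}$ correspond to a slightly
smaller and a slightly larger unsafe set.

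\subsection{Barrier Certificates}

\begin{definition}[Infinite-time Certificates]
A continuous $B:S\to\Rset$ is a \emph{safety certificate} if
\begin{equation}\label{eq:safe}
B\ge0\text{ on }S,\qquad B\ge1\text{ on }S_u,\qquad
\PP B\le B\text{ on }S\setminus S_u .
\end{equation}
It is a \emph{failure certificate} if, for some $\gamma\in(0,1)$,
\begin{equation}\label{eq:fail}
0\le B\le1\text{ on }S,\qquad B\le\gamma\,\PP B\text{ on }S\setminus S_u .
\end{equation}
\end{definition}

\begin{definition}[Finite-time Certificates]
Sequences $(U_t)_{t=0}^T$ and $(V_t)_{t=0}^T$ of continuous functions are
\emph{finite-time safety} and \emph{failure certificates}, respectively, if
\begin{align}
&U_t\ge0\text{ on }S,&&U_t\ge1\text{ on }S_u,&&
\PP U_{t-1}\le U_t\text{ on }S\setminus S_u\ (t\ge1),\label{eq:U}\\
&V_t\le1\text{ on }S,&&V_0\le0\text{ on }S\setminus S_u,&&
V_t\le\PP V_{t-1}\text{ on }S\setminus S_u\ (t\ge1).\label{eq:V}
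\end{align}
\end{definition}

An NBC is a certificate computed by a network. The following is standard.

\begin{proposition}[Soundness]\label{prop:sound}
On all of $S$, conditions \eqref{eq:safe}--\eqref{eq:V} imply, respectively,
$p_\infty\le B$, $B\le p_\infty$, $p_t\le U_t$ and $V_t\le p_t$.
\end{proposition}

\begin{remark}
Conditions \eqref{eq:safe} and \eqref{eq:fail} are those used in the proofs of
Theorems~2 and~3 of~\cite{Zhi}. The statement of the latter also asks for
$B\ge\epsilon$ on $S_0$ and $B\le\epsilon'$ on $S_u$, where
$0\le\epsilon'<\epsilon$. We have to drop this pair of requirements, since
together with \eqref{eq:fail} it gives the contradiction
$\epsilon\le\sup B\le\max\{\epsilon',\gamma\sup B\}$.

For finite horizons we index certificates by time, as in~\cite{MLL}. The
time-independent rule in Theorem~4 of~\cite{Zhi} is incomplete. It requires
$B\ge0$, $B\ge\lambda$ on $S_u$ and $\PP B\le B+c$. If a deterministic system
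first fails at time $T+1$, then $\lambda\le B(s_0)+c(T+1)$. The certified bound
$1-(B(s_0)+cT)/\lambda$ is then at most $1/(T+1)$, while the true value is~$1$.
\end{remark}

\section{Verification Problem and Our Approach}

\subsection{Problem Statement}\label{sec:problem}

We ask how large an NBC must be to certify a bound close to the true
probability. Fix an integer $T\ge1$ and parameters $\eps,\rho,\theta\in(0,1]$
and $\beta\in(0,1)$. The permitted error on a probability $p$ is $\eps(p+\rho)$.
Thus $\rho=1$ asks for additive accuracy, and a small $\rho$ asks for relative
accuracy on all probabilities above $\rho$. The parameter $\theta$ is the
boundary margin, and $\beta$ bounds the probability that synthesis fails. For
existence statements one may take $\beta=1/2$.

\begin{definition}[Seed]
A \emph{seed} is a network $Q:\Rset^n\to[0,1]$ that satisfies \eqref{eq:safe}.
Its \emph{residual} is $r_T(s):=\E_s[Q(s_T)\,\mathbf 1_{\tau>T}]$.
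\end{definition}

A seed may equal $1$ on all of $S_0$ and so certify nothing there. Whenever a
statement involves no seed, take $Q\equiv1$.

Let $X=[-1,2]^n$. We take each $g_\delta$ to be defined on $X$, which is no
restriction because a Lipschitz map extends coordinatewise with the same
constant. Let $L\ge2$ be a Lipschitz constant on $X$ for $h$, $Q$ and all
$g_\delta$.

\begin{definition}[Network Model]
A \emph{$\xi$-model of size $m$ and depth $d$} is a family of networks
$\hat g_\delta$, $\delta\in W$, such that $\|\hat g_\delta-g_\delta\|\le\xi$ on
$X$ and each of $\hat g_\delta,h,Q$ has size at most $m$ and depth at most $d$.
\end{definition}

If $f$ and $\pi$ are networks, then $\hat g_\delta=g_\delta$ serves for every
$\xi$, with $\delta$ entering as a bias. For a fixed closed loop composed of
sums, products and analytic functions such as $\sin$ or the sigmoid on bounded
ranges, the multiplication networks of~\cite{Yar} give $m$ polynomial in
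$\log(1/\xi)$. In every case our certificates are valid for the true dynamics.

From now on we assume a $\xi$-model of size $m$ and depth $d$, and we set
\begin{equation}\label{eq:param}
\eta=\frac{\eps}{8T},\quad
\xi=\frac{\eps\rho\theta}{128\,T^2L^{T+1}},\quad
N=\Bigl\lceil\frac{48}{\eta^2\rho}
\Bigl(n\ln\frac2\xi+\ln\frac{6T}\beta\Bigr)\Bigr\rceil .
\end{equation}
All our certificates have depth $O(Td)$ and size
\begin{equation}\label{eq:size}
O(NTm)=O\Bigl(\frac{mT^3}{\eps^2\rho}
\Bigl(nT\log L+n\log\frac{1}{\eps\rho\theta}+\log\frac1\beta\Bigr)\Bigr).
\end{equation}

\subsection{Overview of Our Approach}

\noindent\textbf{Step 1: Simulate.} We fix $N$ sampled noise sequences. The
average outcome of the resulting rollouts is a network in the initial state,
and it approximates the expected outcome uniformly.

\smallskip\noindent\textbf{Step 2: Rescale.} We multiply the estimate for
horizon $t$ by $e^{\pm3\eta t}$. The gain between consecutive horizons exceeds
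the estimation error, which gives exact finite-time certificates.

\smallskip\noindent\textbf{Step 3: Remove the time index.} We take a minimum or
a maximum over all horizons. The term for horizon $0$ is computed exactly and
needs no slack.

\section{From Qualitative to Quantitative Safety Verification}

\subsection{Seeds from Qualitative Certificates}

\begin{proposition}[Seeds]\label{prop:seed}
Let $q$ be a network and let $\kappa>0$.
\begin{enumerate}
\item[(a)] Suppose that $I=\{s\in S\mid q(s)\le0\}$ is disjoint from $S_u$, and
that $q(g_\delta(s))\le-\kappa$ for all $s\in I$ and $\delta\in W$. Then
$\clip(1+q/\kappa)$ is a seed, and
$r_T(s)\le\Prob_s[s_t\notin I\cup S_u\text{ for all }t<T]$.
\item[(b)] Suppose that $q\ge\kappa$ on $S_u$, and that
$q(g_\delta(s))\le(1-\lambda)q(s)$ for all $s\in S\setminus S_u$ and
$\delta\in W$, where $\lambda\in(0,1]$. Then $\clip(q/\kappa)$ is a seed, and
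$r_T(s)\le(1-\lambda)^T\max\{q(s),0\}/\kappa$.
\item[(c)] If $q$ is a safety certificate, then $\clip(q)$ is a seed, and
$r_T\le q-p_T$.
\end{enumerate}
\end{proposition}

\intuition In (a), $I$ is a safe invariant set, such as a neighbourhood of the
operating point, and it need not meet $S_0$. Part (b) uses the qualitative
certificate of \cite[Theorem~1]{Zhi} without its condition on initial states.
By (c), a tight safety NBC can exist only if some seed has a small residual for
large $T$.

\subsection{Tight Bounds over Infinite Time Horizons}

\begin{theorem}[Polynomial-size NBCs for Infinite-time Safety]\label{thm:inf}
For every seed $Q$ there are networks $B^+$ and $B^-$ of size \eqref{eq:size}
and depth $O(Td)$ such that $B^+$ is a safety certificate, $B^-$ is a failure
certificate with $\gamma=e^{-\eta}$, and on all of $S$,
\[
(1-\eps)\,p_T^{-\theta}-\eps\rho\ \le\ B^-\ \le\ p_\infty\ \le\ B^+\ \le\
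(1+\eps)\,(p_T^{\theta}+r_T)+\eps\rho .
\]
Moreover $B^+\le Q$, and the construction of $B^-$ does not use the seed.
\end{theorem}

\intuition $B^+$ is the minimum of the seed and of inflated estimates of its
expected value after $1,\dots,T$ steps, where failure counts as $1$. If the seed
attains the minimum, its own inequality applies. If the $t$-step estimate
attains it, the $(t-1)$-step estimate bounds the value at the successor.

\subsection{Tight Bounds over Finite Time Horizons}

\begin{theorem}[Polynomial-size NBCs for Finite-time Safety]\label{thm:fin}
There are finite-time safety and failure certificates $(U_t)$ and $(V_t)$,
computed jointly by one network of size \eqref{eq:size} and depth $O(Td)$, such
that for all $t\le T$ and on all of $S$,
\[
(1-\eps)\,p_t^{-\theta}-\eps\rho\ \le\ V_t\ \le\ p_t\ \le\ U_t\ \le\
(1+\eps)\,p_t^{\theta}+\eps\rho .
\]
\end{theorem}

\intuition No seed is needed, because nothing has to be proved beyond time $T$.
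The margin $\theta$ only sets the steepness of a ramp at the boundary of $S_u$,
so it may be exponentially small at polynomial cost.

\begin{corollary}[Completeness]\label{cor}
Let $S_0$ be compact, and suppose that $\Prob_s[h(s_t)=0]=0$ for all $s\in S_0$
and all $t$. Let $w\in(0,1]$.
\begin{enumerate}
\item[(a)] For every $T$ there are finite-time NBCs with $U_T-V_T\le w$ on
$S_0$.
\item[(b)] If some seed has $r_T\to0$ pointwise on $S_0$, then there are NBCs
with $B^+-B^-\le w$ on $S_0$.
\item[(c)] Let $f,\pi,h,Q$ be networks of size at most $m$. Suppose there are
$C,H\ge1$ with $r_T(s)\le Ce^{-T/H}$ and
$\Prob_s[|h(s_t)|\le\theta]\le C\theta$ for all $s\in S_0$ and all $T,t,\theta$.
Then the NBCs in (b) can be chosen of size
$O\bigl(nmH^4w^{-2}\log L\,\log^4(8C/w)\bigr)$.
\end{enumerate}
\end{corollary}

\section{Synthesis of Neural Barrier Certificates}\label{sec:syn}

\subsection{Constructing Candidate NBCs}

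\inlsec{Scores}
Let $\chi^+=\clip(1-h/\theta)$ and $\chi^-=\clip(-h/\theta)$. On $S$ they satisfy
\[
\mathbf 1_{h\le-\theta}\le\chi^-\le\mathbf 1_{S_u}\le\chi^+\le
\mathbf 1_{h\le\theta}.
\]
We give a path $(s_0,\dots,s_t)$ three scores in $[0,1]$:
\[
F_t^{\pm}=\max_{0\le j\le t}\chi^{\pm}(s_j),\qquad
F_t^{Q}=\max\{\chi^+(s_0),\dots,\chi^+(s_{t-1}),\,Q(s_t)\}.
\]
For $\star\in\{+,-,Q\}$, let $u_t^\star(s)=\E_s[F_t^\star]$.

\inlsec{Sampling}
Draw independent $\delta^i_j\sim\mu$ for $1\le i\le N$ and $0\le j<T$. On input
$s$, put $\hat s^i_0=s$ and $\hat s^i_{j+1}=\hat g_{\delta^i_j}(\hat s^i_j)$,
and let
\[
v_t^\star(s)=\frac1N\sum_{i=1}^NF_t^\star(\hat s^i_0,\dots,\hat s^i_t).
\]
The same noise values serve for every input, so $v_t^\star$ is a network.

\inlsec{Output}
For $0\le t\le T$ define
\begin{gather*}
U_t=e^{3\eta t}(v_t^++\rho)-\rho,\qquad
U_t^Q=e^{3\eta t}(v_t^Q+\rho)-\rho,\\
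V_t=e^{-3\eta t}(v_t^-+\rho)-\rho,
\end{gather*}
and put
\[
B^+=\min_{0\le t\le T}U_t^Q,\qquad B^-=\max_{0\le t\le T}V_t .
\]

\subsection{Validity}

\begin{theorem}[Synthesis]\label{thm:syn}
With probability at least $1-\beta$, these networks satisfy all conclusions of
Theorems~\ref{thm:inf} and~\ref{thm:fin}. If $f$ and $\pi$ are networks, the
construction takes $NT$ samples from $\mu$ and $O(NTm)$ further operations.
\end{theorem}

\intuition The probability concerns one draw of the samples. After a successful
draw, the barrier conditions hold at every state, with exact expectations under
$\mu$. A grid appears only in the proof, and only the logarithm of its size
enters $N$.

\section{Optimality}\label{sec:lower}

Put $\cost(B)=\size(B)\cdot\dep(B)\cdot\log\size(B)$. The following bounds allow
arbitrary real weights and use no complexity assumptions. In each system, $f$,
$\pi$ and $h$ are networks, whose total size we call the size of the system, and
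there is a single initial state $s_0$. The letters $c$ and $\eps_0$ denote
positive absolute constants.

\begin{theorem}[Accuracy]\label{thm:acc}
For all $\eps\in(0,\eps_0]$ and $\rho\in(0,1]$ there are a system and a seed,
both of size $O(\log\frac1{\eps\rho})$, with $L=2$, $r_3(s_0)=0$ and
$p_3^{1/4}(s_0)=p_\infty(s_0)$, such that every safety NBC with
$B(s_0)\le(1+\eps)p_\infty(s_0)+\eps\rho$ has
\[
\cost(B)\ge\frac{c}{\eps^2\rho\,\log(1/\eps)} .
\]
\end{theorem}

\intuition The noise distribution stores this many bits in the failure
probabilities of the successors of $s_0$, and a tight certificate reveals most
of them. On these systems, Theorem~\ref{thm:inf} with $T=3$ and $\theta=1/4$
gives the required accuracy at cost
$(\eps^2\rho)^{-1}\log^{O(1)}\frac1{\eps\rho}$, which matches up to logarithms.

\begin{theorem}[Depth and Degree]\label{thm:depth}
For every $T\ge6$ there are a planar system with uniform noise and a seed, both
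of constant size, with $L=O(T)$, $r_T(s_0)=0$ and $p_\infty(s_0)=1/2$, such that
the following holds for safety certificates with $B(s_0)\le3/4$. If $B$ is a
network, then $\dep(B)\log\size(B)\ge T-5$. If $B$ is a polynomial, its degree
is at least $2^{T-5}$. Some such $B$ is a network of depth $O(T)$ and size
$O(T^4\log T)$.
\end{theorem}

\intuition We adapt the tent-map argument of Telgarsky~\cite{Tel}. A good bound
at $s_0$ alone forces exponentially many oscillations among its successors.
Hence neither polynomials of polynomially bounded degree nor shallow networks
of polynomial size can replace deep networks in Theorem~\ref{thm:inf}.

\smallskip
The proofs of both lower bounds use only that $B$ dominates the failure
probability at the successors of $s_0$ and that $\PP B(s_0)$ is small. They
therefore also apply to $U_{T-1}$ in a finite-time safety certificate whose
value $U_T(s_0)$ meets the stated bound, with $T=3$ in Theorem~\ref{thm:acc}.

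\begin{theorem}[Necessity of a Seed]\label{thm:seed}
For every $k\ge2$ there is a system of dimension $2k$ and size $O(k)$, with
$L=2$ and $p_\infty(s_0)=0$, such that $s_t$ has the same distribution for all
$t\ge1$ and every safety NBC with $B(s_0)<1$ has $\cost(B)\ge c\,2^k$.
\end{theorem}

\intuition Any nontrivial certificate has to describe an invariant set exactly,
and this set can be complicated even if the system mixes in one step. Since
depth is at most size, the size of such a certificate is exponential in the
dimension.

\section{Related Work}

\inlsec{Barrier Certificates for Stochastic Systems}
Rule \eqref{eq:safe} is the supermartingale rule of Prajna et al.~\cite{PJP},
and \eqref{eq:fail} is the scaled submartingale rule of Urabe et
al.~\cite{UHH}. Takisaka et al.~\cite{TOUH} study such rules through fixed
points. Neural templates are trained and then checked in~\cite{MCL,ZLHC,Zhi}.
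The idea of using simulation to tighten an NBC is due to Zhi et al.~\cite{Zhi},
and time-indexed safety certificates are developed in~\cite{MLL}. Our results
concern the size of certificates under these existing kinds of rules.

\inlsec{Converse Theorems}
Xue~\cite{Xue24} obtains necessary and sufficient conditions by using the exact
value function as a certificate. Value functions also yield certificates for
almost-sure $\omega$-regular properties~\cite{ACGMR}. The closest results are
the reach-avoid converses of Xue and Ong~\cite{XO26} and of Xue~\cite{Xue26}.
The latter obtains polynomial certificates through Egoroff's theorem and the
density of polynomials, an argument that does not bound the degree. It also
assumes uniformly absolutely continuous transition kernels. This fails in the
present model whenever the action has smaller dimension than the state.

\inlsec{Networks in High Dimension}
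Writing a Monte Carlo estimator as a network is an established technique in
approximation theory~\cite{GHJW}. It has been applied to optimal
stopping~\cite{Gon} and to Bellman equations~\cite{JKK}. Uniform estimates from
fixed noise sequences appear in policy search~\cite{NJ}. Step~1 follows these
works, which control an approximation error, whereas a certificate must satisfy
exact inequalities at every state. Minima and maxima of functions linked by
one-step inequalities, as in Step~3, are familiar from path-complete Lyapunov
functions~\cite{AJPR}. Gr\"une~\cite{Gru} avoids the curse of dimensionality for
approximate Lyapunov functions of deterministic systems with compositional
structure.

\section{Conclusion and Future Work}

We have shown that tight two-sided safety bounds have neural certificates of
polynomial size, and that these can be built by sampling. Only the lower bound
on infinite-time safety needs a seed, and this need is unavoidable.

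Several questions remain. We do not know the optimal exponent of $T$ in
\eqref{eq:size}. Theorem~\ref{thm:acc} is sharp for the product of size and
depth, and it leaves room for smaller networks of much larger depth. Our
synthesis fails with probability up to $\beta$, and we give no polynomial-time
deterministic check of its output. Finally, the constants are not optimized and
we report no experiments, so the practical use of the construction remains to be
tested.

\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\section{Standard Tools}

\inlsec{Concentration~\cite{BLM}}
Let $\bar Y$ be the average of $N$ independent copies of a $[0,1]$-valued
variable with mean $u$. That variable has variance at most $u$, so Bernstein's
inequality gives
\[
\Prob[|\bar Y-u|\ge x]\le2\exp\bigl(-Nx^2/(2u+2x/3)\bigr)\qquad(x>0).
\]
By Hoeffding's inequality, a sum of $D$ independent uniform signs exceeds $x$ in
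absolute value with probability at most $2e^{-x^2/(2D)}$.

\inlsec{Counting}
Fix a ReLU architecture on a directed acyclic graph with $a$ parameters and $b$
layers. The sets on which its output is positive form a class of VC-dimension
$O(ab\log a)$~\cite{BHLM}. By the Sauer--Shelah lemma, a class of VC-dimension
at most $\nu$, where $1\le\nu\le K$, induces at most $(eK/\nu)^\nu$ subsets of
$K$ points. A Hamming ball of radius $K/8$ in $\{\pm1\}^K$ has at most
$2^{0.55K}$ elements, by the binary entropy bound.

\section{Proofs of Propositions~\ref{prop:sound} and~\ref{prop:seed}}

\begin{proof}[of Proposition~\ref{prop:sound}]
We have $p_0=\mathbf 1_{S_u}$. For $t\ge1$, $p_t=1$ on $S_u$ and
$p_t=\PP p_{t-1}$ elsewhere. Induction on $t$ gives $V_t\le p_t\le U_t$. Under
\eqref{eq:safe} we may take $U_t=B$ for all $t$. Under \eqref{eq:fail} the same
induction gives $B\le p_t+\gamma^t$. In both cases let $t\to\infty$. \qed
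\end{proof}

\begin{proof}[of Proposition~\ref{prop:seed}]
In each case let $Q$ be the stated function. It equals $1$ on $S_u$.

(a) On $S\setminus I$ we have $Q=1\ge\PP Q$, and on $I$ we have $\PP Q=0$. If
$s_t\in I$ for some $t<T$, then $q(s_j)\le-\kappa$ for all $j>t$, so $Q(s_T)=0$.

(b) Off $S_u$ we have $Q(g_\delta(s))\le\clip((1-\lambda)q(s)/\kappa)\le Q(s)$.
On the event $\tau>T$ we have $q(s_T)\le(1-\lambda)^Tq(s_0)$.

(c) Off $S_u$ we have $\PP Q\le\min\{1,\PP q\}\le Q$. Hence
$Q(s_{\min\{t,\tau\}})$ is a supermartingale, and
$p_T(s)+r_T(s)=\E_s[Q(s_{\min\{T,\tau\}})]\le Q(s)\le q(s)$. \qed
\end{proof}

\section{Proofs of the Upper Bounds on Size}

\begin{lemma}[Uniform Estimate]\label{lem:unif}
With probability at least $1-\beta$, for all $s\in S$, $0\le t\le T$ and
$\star\in\{+,-,Q\}$,
\begin{equation}\label{eq:approx}
e^{-\eta}\bigl(u_t^\star(s)+\rho\bigr)\le v_t^\star(s)+\rho\le
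e^{\eta}\bigl(u_t^\star(s)+\rho\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We have $v_0^\star=u_0^\star$, so let $t\ge1$. Write $u=u_t^\star$ and
$v=v_t^\star$. Put $\Lambda=L^{T+1}/\theta$ and $\alpha=\eta\rho/16$, so that
$T\Lambda\xi=\alpha$ by \eqref{eq:param}. Define $\bar v$ like $v$, but along
the exact trajectories $s^i_0=s$, $s^i_{j+1}=g_{\delta^i_j}(s^i_j)$.

\emph{Model error.} Let $e_j=\|\hat s^i_j-s^i_j\|$. As long as
$\hat s^i_j\in X$, we have $e_{j+1}\le Le_j+\xi$. Since $s^i_j\in[0,1]^n$ and
$TL^T\xi\le1$, induction gives $e_j\le jL^j\xi$ and $\hat s^i_j\in X$ for all
$j\le T$. Each score is $(L/\theta)$-Lipschitz on paths in $X$. Therefore
$|v-\bar v|\le T\Lambda\xi=\alpha$ on $S$.

\emph{Sampling error.} Partition $[0,1]^n$ into at most $(2/\xi)^n$ cubes of
side at most $\xi$. Choose a point of $S$ in each cube that meets $S$. At a
chosen point $\tilde s$, apply Bernstein's inequality with
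$x=\eta(u(\tilde s)+\rho)/4$. Since $2u(\tilde s)+2x/3\le3(u(\tilde s)+\rho)$,
the estimate
\begin{equation}\label{eq:grid}
|\bar v(\tilde s)-u(\tilde s)|\le\eta\bigl(u(\tilde s)+\rho\bigr)/4
\end{equation}
fails with probability at most $2e^{-N\eta^2\rho/48}$. There are at most
$3T(2/\xi)^n$ triples $(\star,t,\tilde s)$. By the choice of $N$, with
probability at least $1-\beta$ the estimate holds for all of them.

\emph{All states.} For fixed noise, an exact score is $\Lambda$-Lipschitz in the
initial state. The same is then true of $u$ and $\bar v$. Every $s\in S$ is
within $\xi$ of a chosen point, and $\Lambda\xi\le\alpha$. So \eqref{eq:grid}
gives
\[
|v(s)-u(s)|\le3\alpha+\frac\eta4\bigl(u(s)+\alpha+\rho\bigr)
\le4\alpha+\frac\eta4\bigl(u(s)+\rho\bigr)\le\frac\eta2\bigl(u(s)+\rho\bigr).
\]
Finally, $e^{-\eta}\le1-\eta/2$ and $1+\eta/2\le e^\eta$ for $\eta\in[0,1]$.
\qed
\end{proof}

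\begin{proof}[of Theorems~\ref{thm:inf}, \ref{thm:fin} and~\ref{thm:syn}]
\emph{Size.} Each of the $N$ rollouts uses $T$ model networks and $T+1$ copies
of $h$ and $Q$. Running maxima give all its scores with $O(T)$ further nodes and
edges. Averaging and the output formulas add size $O(NT)$ and depth $O(T)$. The
total size is $O(NTm)$ and the depth is $O(Td)$. If $f$ and $\pi$ are networks,
the construction copies them and inserts the samples as biases, which takes
$O(NTm)$ operations.

We now assume \eqref{eq:approx} and derive all remaining claims. This proves
Theorem~\ref{thm:syn}. Since $\beta<1$, it also proves the two existence
theorems.

\emph{Range conditions.} Every $v_t^\star$ takes values in $[0,1]$. Since
$\hat s^i_0=s$, we have $v_t^+=v_t^Q=1$ on $S_u$. Hence $U_t\ge v_t^+$ and
$U_t^Q\ge v_t^Q$ are nonnegative on $S$ and at least $1$ on $S_u$. Also
$V_t\le v_t^-\le1$. At $t=0$ we have $U_0^Q=Q$ and $V_0=\chi^-\ge0$, and
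$\chi^-$ vanishes on $S\setminus S_u$.

\emph{One-step conditions.} For $t\ge1$,
\[
F_t^\star(s_0,\dots,s_t)=
\max\bigl\{\chi(s_0),\,F^\star_{t-1}(s_1,\dots,s_t)\bigr\},
\]
where $\chi=\chi^-$ if $\star=-$ and $\chi=\chi^+$ otherwise. By the Markov
property, $\PP u^\star_{t-1}\le u^\star_t$ on $S$, and $\PP u^-_{t-1}=u^-_t$ on
$S\setminus S_u$. Applying \eqref{eq:approx} twice, we obtain on $S$
\begin{align*}
\PP U_{t-1}+\rho&\le e^{3\eta(t-1)+\eta}(\PP u^+_{t-1}+\rho)
\le e^{3\eta t-2\eta}(u^+_t+\rho)\\
&\le e^{3\eta t-\eta}(v^+_t+\rho)=e^{-\eta}(U_t+\rho).
\end{align*}
Thus $\PP U_{t-1}\le U_t$, which completes \eqref{eq:U}. The same computation
gives $\PP U^Q_{t-1}\le U^Q_t$. On $S\setminus S_u$,
\[
\PP V_{t-1}+\rho\ge e^{-3\eta(t-1)-\eta}(u^-_t+\rho)
\ge e^{-3\eta t+\eta}(v^-_t+\rho)=e^{\eta}(V_t+\rho).
\]
As $V_t+\rho>0$, this completes \eqref{eq:V}. With $\gamma=e^{-\eta}$ it also
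gives
\[
V_t\le\gamma\,\PP V_{t-1}-(1-\gamma)\rho\le\gamma\,\PP V_{t-1}
\quad\text{on }S\setminus S_u.
\]

\emph{Removing the time index.} The range conditions give $0\le B^+\le Q$ and
$0\le B^-\le1$ on $S$, and $B^+\ge1$ on $S_u$. Fix $s\in S\setminus S_u$, and
let $t$ attain the minimum that defines $B^+(s)$. If $t=0$, then
$\PP B^+(s)\le\PP Q(s)\le Q(s)=B^+(s)$. If $t\ge1$, then
\[
\PP B^+(s)\le\PP U^Q_{t-1}(s)\le U^Q_t(s)=B^+(s).
\]
Now let $t$ attain the maximum that defines $B^-(s)$. If $t=0$, then
$B^-(s)=0\le\gamma\,\PP B^-(s)$. If $t\ge1$, then
\[
B^-(s)=V_t(s)\le\gamma\,\PP V_{t-1}(s)\le\gamma\,\PP B^-(s).
\]
So $B^+$ satisfies \eqref{eq:safe} and $B^-$ satisfies \eqref{eq:fail}.
Proposition~\ref{prop:sound} gives the inner inequalities of both theorems.

\emph{Tightness.} We have $3\eta t+\eta\le4\eta T=\eps/2$, as well as
$e^{\eps/2}\le1+\eps$ and $e^{-\eps/2}\ge1-\eps$. By \eqref{eq:approx},
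\begin{gather*}
U_t\le(1+\eps)u_t^++\eps\rho,\qquad U_t^Q\le(1+\eps)u_t^Q+\eps\rho,\\
V_t\ge(1-\eps)u_t^--\eps\rho .
\end{gather*}
The bounds on $\chi^\pm$ give $u_t^+\le p_t^\theta$ and
$u_t^-\ge p_t^{-\theta}$. If $h(s_j)>\theta$ for all $j\le T$, then $\tau>T$ and
$F_T^Q=Q(s_T)$. Otherwise $F_T^Q\le1$. Hence $u_T^Q\le p_T^\theta+r_T$. Together
with $B^+\le U_T^Q$ and $B^-\ge V_T$, this gives the outer inequalities. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor}]
A $\xi$-model exists for every $\xi>0$. Take a finite $\xi/(2L)$-dense set
$Y\subseteq X$, and let the $i$-th coordinate of $\hat g_\delta(s)$ be
$\min_{y\in Y}\bigl(g_\delta(y)_i+L\|s-y\|\bigr)$. This is a network with error
at most $\xi$, and its size does not depend on $\delta$.

Take $\rho=1$ and $\eps=w/8$, and put
$b_\theta(s)=\Prob_s[\min_{t\le T}|h(s_t)|\le\theta]$. Since
$p_T^\theta-p_T^{-\theta}\le b_\theta$, the two theorems give
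\[
U_T-V_T\le b_\theta+w/2,\qquad B^+-B^-\le b_\theta+2r_T+w/2 .
\]
It suffices to arrange $b_\theta\le w/4$ on $S_0$, and for (b) and (c) also
$r_T\le w/8$.

(a) The function $s\mapsto\E_s[\clip(2-\min_{t\le T}|h(s_t)|/\theta)]$ is
continuous and dominates $b_\theta$. On $S_0$ it decreases to $0$ as
$\theta\downarrow0$. By Dini's theorem the convergence is uniform.

(b) We have $r_{T+1}(s)\le\E_s[\PP Q(s_T)\mathbf 1_{\tau>T}]\le r_T(s)$. For
$s\in S_0$ and almost every noise sequence, $h(s_t)\ne0$ for all $t\le T$, so
$\mathbf 1_{\tau>T}$ is constant for initial states near $s$. By dominated
convergence, $r_T$ is continuous on $S_0$. Dini's theorem gives a suitable $T$,
and we then choose $\theta$ as in (a).

(c) Take $T=\lceil H\ln(8C/w)\rceil$, $\theta=w/(4C(T+1))$ and $\beta=1/2$. Then
$\log\frac1{\eps\theta}=O(T)$, so \eqref{eq:size} is $O(nmT^4w^{-2}\log L)$.
\qed
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}

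All examples have $S=[0,1]^n$ and $W\subseteq[0,1]^n$. We specify them by a
network $G$ that maps $S\times[0,1]^n$ into $S$. Taking $\pi$ to be the identity
and $f(s,a)=G(s,\clip(a-s))$ gives $g_\delta(s)=G(s,\delta)$. A Boolean circuit
becomes such a network, of proportional size and Lipschitz constant $1$, when
AND, OR and NOT are replaced by $\min$, $\max$ and $1-x$. Unused state
coordinates are held at $0$.

\begin{lemma}\label{lem:count}
Let $Y\subseteq\Rset^n$ have $K$ points. Suppose that at least $2^{K/8}$ sets
have the form $\{y\in Y\mid B(y)>b\}$, where $b\in\Rset$ and $B$ is a network
with $\cost(B)\le v$. Then $v\ge cK$.
\end{lemma}

\begin{proof}
Replace each affine node by two ReLU nodes, using
$z=\mathrm{ReLU}(z)-\mathrm{ReLU}(-z)$, and add an output node that subtracts
$b$. This changes size and depth by constant factors. Hence, for some integer
$\nu=O(v)$, at most $2^\nu$ architectures occur, and each has VC-dimension at
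most $\nu$. If $\nu>K$ we are done. Otherwise $2^{K/8}\le(2eK/\nu)^\nu$, that
is, $(\nu/K)\log(2eK/\nu)\ge1/8$. The left side tends to $0$ with $\nu/K$, so
$\nu/K$ is at least a positive constant. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:acc}]
\emph{Parameters.} Let $J$ be the power of two with $1/(2\rho)<J\le1/\rho$. Let
$D=2^k$ be the largest power of two for which
$\Delta:=(8D\ln(4D))^{-1/2}\ge16\eps$. If $\eps_0$ is small, then $D\ge4$ and
$D=\Theta(\eps^{-2}/\log(1/\eps))$. Put $K=JD$.

Let $\mathsf H=((-1)^{\langle x,y\rangle})_{x,y\in\{0,1\}^k}$, so that
$\mathsf H^2=D\cdot\mathrm{Id}$. Call $z\in\{\pm1\}^D$ \emph{flat} if
$\|2\Delta\mathsf Hz\|\le1$. For uniform $z$, each coordinate violates this
bound with probability at most $2e^{-1/(8\Delta^2D)}=1/(2D)$. So at least
$2^{D-1}$ vectors are flat.

\emph{The systems.} Fix a tuple $(z^1,\dots,z^J)$ of flat vectors, and write
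indices in $\{1,\dots,J\}$ with $\log J$ bits. The noise is a bit string
$(i',x',j,y,\sigma)$. The pairs $(i',x')$ and $(j,y)$ are independent and
uniform on $\{1,\dots,J\}\times\{0,1\}^k$. Given them, the bit $\sigma$ is
chosen so that $(-1)^\sigma$ has mean $2\Delta(\mathsf Hz^j)_y$. The transition
is the circuit
\[
(a_1,a_2,a_3,i,x)\mapsto
\bigl(0,\ a_1,\ a_2\wedge[i=j]\wedge[\langle x,y\rangle\equiv\sigma\bmod2],\
i',\ x'\bigr).
\]
It has size $O(\log K)$, and we take $n=2\log K+1$. Let $h=1/2-a_3$, and let
$s_0$ have $a_1=1$ and all other bits $0$.

The quantity $\max\{a_1,a_2,a_3\}$ never increases on $S$, so
$Q=\clip(2\max\{a_1,a_2,a_3\})$ is a seed. Trajectories from $s_0$ are Boolean,
can fail only at time $2$, and have $Q(s_3)=0$. This gives the stated values of
$L$, $r_3(s_0)$ and $p_3^{1/4}(s_0)$.

The state $s_1$ is uniform on the $K$ states $s_{i,x}=(0,1,0,i,x)$, and
\[
p_\infty(s_{i,x})=\frac1{2J}\Bigl(1+\frac{2\Delta}D(\mathsf H^2z^i)_x\Bigr)
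=\frac1J\Bigl(\frac12+\Delta z^i_x\Bigr).
\]

\emph{Decoding.} Let $B$ be as in the theorem. Since $p_\infty(s_0)\le1/J$ and
$\rho\le1/J$, we have $\PP B(s_0)\le B(s_0)\le p_\infty(s_0)+2\eps/J$. So the
nonnegative numbers $B(s_{i,x})-p_\infty(s_{i,x})$ have average at most
$2\eps/J\le\Delta/(8J)$. At most $K/8$ of them are $\Delta/J$ or larger. At
every other index, $B(s_{i,x})>1/(2J)$ holds if and only if $z^i_x=1$.

Suppose that every system of the family has such an NBC of cost at most $v$.
There are at least $2^{(D-1)J}\ge2^{3K/4}$ tuples. Each threshold pattern on the
states $s_{i,x}$ is within Hamming distance $K/8$ of at most $2^{0.55K}$ of
them. Hence at least $2^{K/5}$ patterns occur, and Lemma~\ref{lem:count} gives
$v\ge cK$. As the family is finite, one of its systems requires cost at least
$cK$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:depth}]
Let $Z(x)=\min\{2x,2-2x\}$ and $k=T-2$. The state is $(y,x)\in[0,1]^2$, with
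$s_0=(0,0)$. The noise is uniform on $[0,1]^2$, and we denote its first
coordinate by $\zeta$. Put
\begin{gather*}
y'=\min\{1,y+1/T\},\qquad
x'=\max\bigl\{\min\{\zeta,1-Ty\},\ \min\{Z(x),Ty\}\bigr\},\\
h=\max\bigl\{|Ty-(T-1)|-\tfrac12,\ \tfrac12-x\bigr\},\qquad
Q=\clip(2T(1-y)).
\end{gather*}
The network $Q$ equals $1$ on $S_u$ and never increases, so it is a seed. From
$s_0$ we have $s_t=(t/T,Z^{t-1}(x))$ for $1\le t\le T$, with $x$ uniform on
$[0,1]$. Thus $r_T(s_0)=0$, and failure occurs exactly when $x$ lies in
$E=\{x\mid Z^k(x)\ge1/2\}$. As $Z$ preserves Lebesgue measure,
$p_\infty(s_0)=1/2$, and $p_T^\theta(s_0)=1/2+\theta$ for $0<\theta<1/2$.
Theorem~\ref{thm:inf} with $\rho=1$ and $\eps=\theta=1/16$ gives the claimed
network.

Now let $B$ be a safety certificate with $B(s_0)\le3/4$, and put
$b(x)=B(1/T,x)$. Then $b\ge\mathbf 1_E$ by soundness, and
$\int_0^1b=\PP B(s_0)\le3/4$. So $\{b<1\}$ is disjoint from $E$ and has measure
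at least $1/4$. The components of $[0,1]\setminus E$ have length at most
$2^{-k}$, and all but two have both endpoints in $E$. Hence, on at least
$2^{k-2}-2$ disjoint intervals, $b$ has an interior minimum strictly below its
values at the endpoints.

If $b$ is a polynomial, each of these intervals contains a zero of $b'$, so the
degree is at least $2^{k-2}-1\ge2^{T-5}$. If $B$ is a network, each contains a
breakpoint, so $b$ has at least $2^{T-5}$ affine pieces. Group the non-input
nodes into layers by depth. On an interval where all earlier nodes are affine in
$x$, a layer of $\ell$ nodes creates at most $\ell$ breakpoints. It therefore
multiplies the number of such intervals by at most $\ell+1\le\size(B)$. This
gives $\size(B)^{\dep(B)}\ge2^{T-5}$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:seed}]
Let $A$ be a proper subset of $\{0,1\}^k$ that contains $0$. The noise is a pair
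$(y,y')$ of independent strings, uniform on $A$ and on its complement,
respectively. The transition is the circuit $(a,x)\mapsto([x=y'],y)$. Let
$h=1/2-a$ and $s_0=(0,0)$. For all $t\ge1$ the state is uniform on
$\{0\}\times A$, so $p_\infty(s_0)=0$.

Let $B$ be a safety certificate with $B(s_0)<1$, and let $b$ be the average of
$B(0,y)$ over $y\in A$. For every $x\in A$ we have $B(0,x)\ge\PP B(0,x)=b$.
Since $b$ is the average of these values, they all equal $b$, and in particular
$b=B(s_0)<1$. For $x\notin A$, put $\lambda=1/(2^k-|A|)$. Then
\[
B(0,x)\ge\PP B(0,x)\ge\lambda+(1-\lambda)b>b .
\]
So $\{x\in\{0,1\}^k\mid B(0,x)>b\}$ is the complement of $A$. With $K=2^k$ there
are $2^{K-1}-1\ge2^{K/8}$ choices of $A$. By Lemma~\ref{lem:count}, one of them
requires $\cost(B)\ge c\,2^k$. \qed
\end{proof}

\end{document}
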